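# Size lower bounds for CSP refutation up to the spectral threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a Boolean predicate whose satisfying assignments support a $(t-1)$-wise uniform distribution. Mori and Witmer proved that static Lovász–Schrijver$_+$ refutations of a random instance of CSP$(P)$ with $m\le n^{t/2-\varepsilon}$ constraints need polynomially large degree. Kothari, Mori, O'Donnell and Witmer extended this to sum of squares. A refutation of high degree can still be short, and the size–degree trade-offs turn these results into size lower bounds only below $n^{(t+2)/4}$ constraints.

We prove an exponential size lower bound for every $m\le n^{t/2-\varepsilon}$. With high probability, Sherali–Adams, Sherali–Adams$_+$, static LS$_+$ and tree-like LS$_+$ refutations all have size at least $\exp(n^{\varepsilon/(6(t-2))})$, whatever their degree and coefficients. The bound survives when the squares in a static LS$_+$ refutation may have degree $n^{\Omega(\varepsilon)}$. For this stronger system the exponent $t/2$ is optimal.

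## 1 Introduction

A random instance of CSP$(P)$ applies a fixed predicate $P$ to $m$ random $k$-tuples of literals on $n$ variables. For large $m/n$ it is almost certainly unsatisfiable, and the refutation problem asks for a proof of this. The difficulty is governed by $\mathrm{cmplx}(P)$, the least $t$ for which $P$ supports no $t$-wise uniform distribution. Allen, O'Donnell and Witmer [AOW15] found sum-of-squares (SOS) refutations of constant degree when $m\ge n^{\mathrm{cmplx}(P)/2}\,\mathrm{polylog}\,n$. Below this *spectral threshold*, Mori and Witmer proved the following.

**Theorem 1.1** ([MW16]). *If $P$ is $(t-1)$-wise uniform-supporting and $m\le n^{t/2-\varepsilon}$, then with high probability SA$_+$ and static LS$_+$ refutations need degree $\Omega(n^{\varepsilon/(t-2)})$, and LS$_+$ refutations need rank $\Omega(n^{\varepsilon/(t-2)})$.*

Kothari, Mori, O'Donnell and Witmer [KMOW17] then showed that SOS needs degree $\Omega(n/(\Delta^{2/(t-2)}\log\Delta))$, where $\Delta=m/n$. The logarithm has since been removed for $k$-XOR [ZRL26], and the bound has been extended to CSPs without literals [CdX26].

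Degree lower bounds rule out algorithms that generate every lifted inequality up to a given level. They do not rule out a proof that uses a few inequalities from very high levels, chosen after seeing the instance. This paper concerns such proofs.

> How many constraints does a random instance need before it has a *short* refutation, of any degree?

Exponential size lower bounds are known for static LS$_+$ on Tseitin formulas [KI06] and for tree-like LS$_+$ on sparse random formulas [PS12]. For denser instances, the strongest published tool we know is the trade-off of Atserias and Hakoniemi [AH19]: if SOS needs degree $D$, then it needs $\exp(\Omega(D^2/n))$ monomials. Together with [KMOW17], it gives exponential size lower bounds for $m\le n^{(t+2)/4-\varepsilon}$. It gives nothing above $n^{(t+2)/4}$, where the degree bound falls below $\sqrt n$. The same exponent occurs in the classical resolution bound of Beame et al. [BKPS02]. For 3-SAT and 3-XOR, the remaining range runs from $n^{5/4}$ to $n^{3/2}$.

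Lower bounds for extended formulations [BR20, KL26] address a different question, because there the relaxation is fixed before the instance is chosen.

**Results.** We prove size lower bounds up to the spectral threshold. A static LS$_+$ refutation is a sum of conjunctions of literals, each multiplied by an axiom or by the square of an affine function. We allow squares of degree-$d$ polynomials and call the resulting system *static LS$_+(d)$*. Its size is the number of distinct conjunctions (Definition 2.1).

**Theorem 1.2.** *Fix $3\le t\le k$, $0<\varepsilon\le t/2-1$, and a $(t-1)$-wise uniform-supporting Boolean predicate $P$ of arity $k$. Put $\beta=n^{\varepsilon/(6(t-2))}$. Let $\mathcal I$ be a random instance of CSP$(P)$ with $m\le n^{t/2-\varepsilon}$ constraints. With high probability, every static LS$_+(d)$ refutation of $\mathcal I$ with $d\le\beta$ has size at least $e^{\beta}$.*

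The conjunctions may have any width, and the coefficients may be any real numbers. The proof uses only the randomness of the scopes, so the negations may be adversarial.

**Corollary 1.3.** *Under the same hypotheses, with high probability each of the following has size at least $e^\beta$:*

1. *every SA, SA$_+$ or static LS$_+$ refutation of $\mathcal I$;*
2. *every tree-like LS$_+$ refutation of $\mathcal I$;*
3. *every tree that branches on variables and closes each leaf by an SOS refutation of degree at most $\beta$.*

An SOS refutation of degree $2d$ is a static LS$_+(d)$ refutation of size one. By [AOW15], the exponent $t/2$ in Theorem 1.2 is therefore optimal when $t=\mathrm{cmplx}(P)$.

We have not optimized the constant $6$, and the degree bounds implied by Theorem 1.2 have a smaller exponent than those of [MW16, KMOW17]. The theorem does not cover dag-like LS$_+$, or SOS proofs that square arbitrary sparse polynomials of high degree.

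**Techniques.** The usual route from degree to size fixes variables so as to falsify all wide conjunctions. Falsifying $n/w$ disjoint conjunctions of width $w$ takes $n/w$ variables, which is too many for a dense instance. We use a *signed* density instead. It vanishes exactly on every wide conjunction, and its Fourier support meets the correlations of the instance only in a controlled way. We build one such density for each member of a family of "safe" partial assignments. Arbitrary coefficients are then handled by a maximum principle: we evaluate the refutation at the safe assignment where one of its multipliers is largest.

The underlying pseudoexpectation is that of [BGMT12, BCK15, KMOW17]. The densities come from a potential of Erdős–Selfridge type [ES73]. Separating heavy from light variables to get past the limits of width arguments goes back to Razborov's pseudo-width [Raz04]; see also [Sok22]. Approximately nonnegative signed measures were used in [dRPR23] for Sherali–Adams with bounded coefficients.

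## 2 Preliminaries

### 2.1 Constraint satisfaction problems

Variables take values in $\{\pm1\}$, and $x^U=\prod_{i\in U}x_i$. Each constraint of a random instance has an independent uniform scope in $[n]^k$ and a uniform negation pattern. The proof also works for scopes with distinct entries. We write $\phi_j$ for the indicator that constraint $j$ is violated. The predicate $P$ is *$(t-1)$-wise uniform-supporting* if some distribution $\mu$ on $P^{-1}(1)$ is uniform on every $t-1$ coordinates.

Logarithms are natural, $n$ is sufficiently large, and implicit constants may depend on $P$, $\mu$ and $\varepsilon$. With $\beta$ as in Theorem 1.2, set
$$
\eta=\frac1{\beta^2\log^6n},\quad r=\Big\lceil\frac{2\beta}{\eta}\Big\rceil,\quad w=\Big\lceil\frac{2r}{\eta}\Big\rceil,\quad g=\lceil\beta\log^2n\rceil,\quad L=gw\log n,\quad \ell=\beta^{11}.
$$
Then $\ell\le n$ and $\eta^2w=O(\beta)$, and both $L$ and $w^2\log^2n$ are $o(\ell)$. A set is *small* if its size is $O(gw)$. The same word applies to degrees and to partial assignments. Small quantities are $o(L)$.

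### 2.2 Semialgebraic proof systems

A *term* is a partial assignment $\tau$. It has domain $\mathrm{var}(\tau)$, width $|\tau|=|\mathrm{var}(\tau)|$, and indicator $1_\tau$. All identities are between functions on the cube, so the Boolean axioms cost nothing.

**Definition 2.1.** A *static LS$_+(d)$ refutation* is an identity
$$
\sum_{\tau\in\mathcal T}1_\tau\Big(\sigma_\tau+\sum_jq_{\tau,j}\,\phi_j\Big)=-1,\tag{1}
$$
where each $\sigma_\tau$ is a sum of squares of polynomials of degree at most $d$, and $\deg q_{\tau,j}\le2d$. Its *size* is $|\mathcal T|$.

Section 8 relates this definition to the systems of [GHP02, MW16].

### 2.3 Expansion

We need a class of instances that is stable under fixing variables.

**Definition 2.2.** A *system* $\mathcal S$ is a set of variables and a list of constraints. Constraint $j$ has $k_j\le k$ *slots*, each holding a variable, with repetitions allowed. It also has an integer $1\le t_j\le k_j$ and a density $\mu_j:\{\pm1\}^{k_j}\to\mathbb R_{\ge0}$ of mean $1$, with $\hat\mu_j(I)=0$ for $0<|I|<t_j$. Its *weight* is $c_j=2k_j-t_j\geq 1$. We write $j\subseteq V$, and say that $j$ is *inside* $V$, if all its variables lie in $V$. Put $c(V)=\sum_{j\subseteq V}c_j$.

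The instance $\mathcal I$ is a system with $k_j=k$ and $t_j=t$. Here $\mu_j$ is the density of $\mu$ shifted by the negation pattern, so $\phi_j\mu_j=0$.

Let $\rho$ be an assignment to a set $T$. Suppose that each $j\not\subseteq T$ has $s_j<t_j$ slots holding variables of $T$. The *restriction* $\mathcal S|_\rho$ deletes the constraints inside $T$ and substitutes $\rho$ into the others. It is a system in which $k_j$, $t_j$ and $c_j$ have each dropped by $s_j$. Restriction creates no new values of the densities. So in all our systems, their positive values are at least a constant $\mu_0\in(0,1]$.

A *configuration* $H$ is a set of constraints together with a set $I_j$ of at least $t_j$ *chosen* slots in each. These correspond to the $\tau$-subgraphs of [KMOW17]. Let $V(H)$ be the set of all variables of these constraints. Let $\partial H$ be the set of variables in an odd number of chosen slots, and put $\hat\mu(H)=\prod_j\hat\mu_j(I_j)\in[-1,1]$. Then
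$$
\prod_{j\subseteq V}\mu_j(x)=\sum_{H:\,V(H)\subseteq V}\hat\mu(H)\,x^{\partial H}.\tag{2}
$$

**Fact 2.3.** *Let $R$ be a set of constraints of $H$. Let $X$ be a set of variables, each occurring in $R$ and in no other constraint of $H$. If $s$ slots of $R$ hold variables outside $X$, then*
$$|\partial H\cap X|\ge2|X|-\sum_{j\in R}c_j+s.$$

**Definition 2.4.** Let $1/\zeta$ be a positive integer. A system is *$\zeta$-good* if
$$c(V)\le2|V|-\max(2,\zeta|V|)\qquad\text{whenever }1\le|V|\le\zeta\ell.$$
It is *good* if it is $\zeta$-good for a constant $\zeta$.

The $2$ in the maximum excludes small gadgets that determine the value of a variable. Dense random instances can contain such gadgets, so we first assign their variables.

**Lemma 2.5.** *With high probability over the scopes, there is a partial assignment that satisfies every constraint inside its domain and restricts $\mathcal I$ to a good system.*

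Both statements are proved in Appendix A.

### 2.4 Closures and local distributions

The results of this subsection adapt known constructions. Closures go back to [AR01, BGMT12], and we define them by a predimension in the manner of [Hru93]. The positivity in Lemma 2.7 is the theorem of [KMOW17], restated for our systems. Appendix B gives the proofs.

In a $\zeta$-good system, put $\delta(V)=(2-\zeta/2)|V|-c(V)$. A set $T$ is *closed* if $|T|\le\zeta\ell/2$ and $\delta(V)\ge\delta(T)$ for all $V\supseteq T$ with $|V|\le\zeta\ell$. The empty set is closed.

**Lemma 2.6.** *Let $\mathcal S$ be $\zeta$-good and let $T$ be closed.*

*(a) Every set $A$ with $|A|\le\zeta^2\ell/8$ has a smallest closed superset $\mathrm{Cl}(A)$, and $|\mathrm{Cl}(A)|\le4|A|/\zeta$.*

*(b) For every assignment $\rho$ to $T$, the system $\mathcal S|_\rho$ is defined and is $\zeta/2$-good.*

*(c) Let $|V(H)\setminus T|\le L$. Suppose the constraints of $H$ not inside $T$ have $s$ slots holding variables of $T$. Then $|\partial H\setminus T|\ge\frac\zeta2|V(H)\setminus T|+s$. In particular, $\partial H\subseteq T$ implies $V(H)\subseteq T$.*

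We nest only a bounded number of restrictions, so $\zeta$ stays constant. The closed sets and configurations of $\mathcal S|_\rho$ do not depend on $\rho$, and we write $\mathcal S-T$ when only these matter.

A set is *correlated* if it equals $\partial H$ for some $H$ with $|V(H)|\le L$. If $W$ is correlated in $\mathcal S$ and $T$ is closed, then $W\setminus T$ is correlated in $\mathcal S-T$: delete the constraints and slots that lie in $T$.

Define a linear functional on *all* functions on the cube by
$$
\tilde{\mathbb E}[x^U]=\sum_{H:\ \partial H=U,\ |V(H)|\le L}\hat\mu(H).
$$
It vanishes on $x^U$ unless $U$ is correlated. For an assignment $\rho$ to a closed set $T$, let $\tilde{\mathbb E}_\rho[f]$ be the corresponding functional of $\mathcal S|_\rho$, applied to $f|_\rho$. Put $\pi(\rho)=2^{-|T|}\prod_{j\subseteq T}\mu_j(\rho)$.

**Lemma 2.7.** *Let $\mathcal S$ be $\zeta$-good, $T$ a small closed set, $\rho$ an assignment to $T$, and $f$ a polynomial of small degree.*

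*(a) On functions of $T$, $\tilde{\mathbb E}$ is expectation under the probability distribution $\pi$.*

*(b) $\tilde{\mathbb E}[1_\rho f]=\pi(\rho)\,\tilde{\mathbb E}_\rho[f]$.*

*(c) For small $U$, we have $\tilde{\mathbb E}_\rho[x^U]=\sum_H\hat\mu(H)\rho^{U\triangle\partial H}$. The sum is over configurations with no constraint inside $T$, with $U\triangle\partial H\subseteq T$, and with $|V(H)|\le2|U|/\zeta$.*

*(d) $\tilde{\mathbb E}[f\phi_j]=0$ for every $j$, and $\tilde{\mathbb E}[f^2]\ge0$.*

## 3 Overview of the proof

We would like to apply $\tilde{\mathbb E}$ to (1). This fails because $\tilde{\mathbb E}$ need not be positive on wide terms. Making their contribution small is not enough, since their coefficients are unbounded. They must vanish exactly.

The proof has four steps. Section 4 shows that correlated sets are scarce, and that a low-degree sum of squares cannot concentrate much on a single term. Section 5 chooses a sparse set $Z$ of variables that meets every wide term often but carries few correlations near the terms of the refutation.

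Section 6 constructs, for each safe assignment $\rho$, a signed density $\nu_\rho$ on $Z$. The functional $\Lambda_\rho[f]=\tilde{\mathbb E}_\rho[f\nu_\rho]$ kills the wide terms and the multiples of axioms in (1). It agrees with $\tilde{\mathbb E}_\rho$ on terms close to $\rho$.

Section 7 chooses $\rho$ to maximize the conditional expectation of a multiplier $\sigma_\tau$. Terms close to $\rho$ then contribute at least this maximum. Each remaining term contributes an exponentially small fraction of it, which gives the contradiction.

## 4 Correlated sets are scarce

Throughout this section the system is $\zeta$-good. The important feature of the first lemma is the exponent $2$ on $z$.

**Lemma 4.1.** *There is a constant $K$ such that, for $|A|\le\zeta^2\ell/8$ and $0<z\le1/K$,*
$$\sum_{W\subseteq A\text{ correlated}}z^{|W|}\le2\exp(Kz^2|A|).$$

*Proof.* Let $J$ be the set of constraints inside $\mathrm{Cl}(A)$, so $|J|=O(|A|)$. Take $c_j/\zeta$ copies of each $j\in J$ and $2/\zeta-1$ copies of each variable. By goodness and Hall's theorem, the copies of the constraints can be matched to distinct copies of their own variables. Say that $j$ *owns* $i$ if a copy of $j$ is matched to a copy of $i$. Each variable has at most $2/\zeta$ owners. If $X$ is the set of variables owned by a nonempty $R\subseteq J$, then
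$$\sum_{j\in R}c_j\le(2-\zeta)|X|<2|X|.\tag{3}$$
Draw an arc $j\to j'$ when $j'$ owns a variable of $j$. Out-degrees are at most $2k/\zeta$.

Let $H$ satisfy $|V(H)|\le L$ and $\partial H\subseteq A$, and put $u=|\partial H|$. By Lemma 2.6(c), applied to $\mathrm{Cl}(A)$ and to $\emptyset$, the constraints of $H$ lie in $J$ and there are $O(u)$ of them.

In the digraph induced on these constraints, let $R$ be a strongly connected component with no incoming arc. Let $X$ be the set of variables it owns. No other constraint of $H$ meets $X$, so Fact 2.3 applies. If $s\ge1$, then (3) gives $|\partial H\cap X|\ge2$. If $s=0$, then $R$ is inside $X$, and goodness gives the same bound. Different such components own disjoint sets, so there are at most $u/2$ of them.

Hence all of $H$ is reachable, within $H$, from at most $u/2$ roots. Given the roots, we can describe $H$ by a graph search. For each constraint reached, record its chosen slots and which of its out-neighbours lie in $H$. This takes $O(u)$ bits, so there are at most $K_1^u$ possibilities for a constant $K_1$. For $z\le1/(2K_1)$, the sum in the lemma is at most
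$$\sum_{a\geq 0}\binom{|J|}a\sum_{u\ge2a}(K_1z)^u\le2(1+K_1^2z^2)^{|J|}.\qquad\square$$

**Corollary 4.2.** *Every small term $\tau$ satisfies $\tilde{\mathbb E}[1_\tau]\le2e^{-\Omega(|\tau|)}$.*

*Proof.* By Lemma 2.7(a), $\tilde{\mathbb E}$ is a true expectation on functions of $\mathrm{var}(\tau)$. So Lemma 4.1 gives
$$(1+z)^{|\tau|}\,\tilde{\mathbb E}[1_\tau]\le\tilde{\mathbb E}\Big[\prod_{i\in\mathrm{var}(\tau)}(1+z\tau_ix_i)\Big]\le2\exp(Kz^2|\tau|).$$
Take $z$ to be a sufficiently small constant. $\square$

In the next lemma, the loss depends on the degree of $\sigma$ but not on the width of $\tau$.

**Lemma 4.3.** *Let $\sigma$ be a sum of squares of polynomials of degree at most $b$, where $b\ge1$ is small. For every small term $\tau$,*
$$\tilde{\mathbb E}[1_\tau\sigma]\le n^{O(b)}\,\tilde{\mathbb E}[1_\tau]\,\tilde{\mathbb E}[\sigma].$$

*Proof.* Let $T=\mathrm{Cl}(\mathrm{var}(\tau))$. By Lemma 2.7(b), it suffices to show $\tilde{\mathbb E}_\rho[\sigma]\le n^{O(b)}\tilde{\mathbb E}[\sigma]$ for each assignment $\rho$ to $T$ with $\pi(\rho)>0$.

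For closed $B\subseteq T$, put $G(B)=\tilde{\mathbb E}_{\rho|_B}[\sigma]$. Lemma 2.7(c) writes $G(B)$ as a sum over pairs $(U,H)$ with $|U\cup V(H)|=O(b)$. The contribution of a pair depends only on $B\cap(U\cup V(H))$. So $G$ is a linear combination of the indicators $[Y\subseteq B]$ with $Y\subseteq T$ and $|Y|=O(b)$. For closed $B$ we may replace $Y$ by $\mathrm{Cl}(Y)$. Thus, for some $b'=O(b)$ and coefficients $\gamma_Y$,
$$G(B)=\sum_{Y\subseteq B,\ Y\text{ closed},\ |Y|\le b'}\gamma_Y.$$

For each such $Y$, Lemma 2.7(b,d) gives
$$0\le G(Y)\le\tilde{\mathbb E}[\sigma]/\pi(\rho|_Y)\le(2/\mu_0^2)^{b'}\,\tilde{\mathbb E}[\sigma],$$
since at most $2|Y|$ constraints are inside $Y$. Solving for $\gamma_Y$ recursively expresses it as a signed sum of these values, with one summand for each chain of closed sets ending at $Y$. There are at most $(b'+1)^{b'}$ chains. Summing over $Y$ gives $G(T)\le n^{O(b)}\tilde{\mathbb E}[\sigma]$. $\square$

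## 5 A sparse set of variables carries few correlations

Assume the event of Lemma 2.5, and suppose that $\mathcal I$ has a refutation (1) with $d\le\beta$ and size below $e^\beta$. Restrict it by the assignment of that lemma, and let $\mathcal S$ be the resulting good system. Add the empty term if necessary, and add $1$ to its multiplier. We obtain
$$
\sum_{\tau\in\mathcal T}1_\tau\Big(\sigma_\tau+\sum_jq_{\tau,j}\phi_j\Big)=0,\qquad|\mathcal T|\le2e^\beta,\qquad\tilde{\mathbb E}[\sigma_\emptyset]\ge1.\tag{4}
$$

Call $\tau\in\mathcal T$ *wide* if $|\tau|>3w$, and *narrow* otherwise. If we negate a uniformly random set of variables, a given wide term has fewer than $w$ values $+1$ with probability at most $e^{-w/6}$. Negating variables preserves goodness. So we may assume that each wide $\tau$ assigns $+1$ to a set $Q_\tau$ of $w$ variables.

The *pieces* are the sets $Q_\tau$ for wide $\tau$, and the sets $\mathrm{var}(\tau)$ and $\mathrm{Cl}(\mathrm{var}(\tau))$ for narrow $\tau$. There are at most $4e^\beta$ pieces, each has size $O(w)$, and $\emptyset$ is one of them.

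For $1\le a\le3w\log^2n$, an *$a$-hull* is the closure of a union of at most $a$ pieces. It exists because $aw=o(\ell)$, and it has size $O(aw)$. A *hull* is a $g$-hull, so hulls are small. For a hull $T$ and a piece $V$, let $B(T,V)$ be the closure of $V\setminus T$ in $\mathcal S-T$.

**Lemma 5.1.** *There is a set $Z$ of variables such that the following hold for every hull $T$ and piece $V$, with $B=B(T,V)$.*

*(a) $|Z\cap Q_\tau|\ge r$ for every wide $\tau$.*

*(b) $|Z\cap T|=O(\eta|T|+g\beta)$ and $|Z\cap B|=O(\eta|V\setminus T|+g\beta)$.*

*(c) If $A$ is an $a$-hull and $W$ is correlated in $(\mathcal S-T)-B$, then*
$$|W|=O\big((g+a)\beta+|W\setminus(A\cap Z)|\log n\big).$$

*Proof.* Put each variable in $Z$ independently with probability $\eta$. We show that each part fails with probability $o(1)$.

In (a) the mean is at least $2r$, so each $\tau$ fails with probability at most $e^{-r/4}$.

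For (b), any fixed set $Y$ satisfies $\Pr[|Z\cap Y|\ge2\eta|Y|+u]\le e^{-u}$. There are $e^{O(g\beta)}$ pairs $(T,V)$, and $|B|=O(|V\setminus T|)$.

For (c), fix $T$, $V$, $A$ and a set $F$ of size $b\le L$. Let $\Xi$ be the sum of $e^{|W|}$ over the sets $W\subseteq(A\cap Z)\cup F$ that are correlated in $(\mathcal S-T)-B$. A given $W\subseteq A\cup F$ lies in $(A\cap Z)\cup F$ with probability at most $\eta^{|W|-b}$. Lemma 4.1 with $z=e\eta$ gives
$$\mathbb E\,\Xi\le2\eta^{-b}\exp\big(O(\eta^2(aw+b))\big)\le\exp\big(O(a\beta+b\log n)\big).$$
For given $a$ and $b$, there are $\exp(O((g+a)\beta+b\log n))$ choices of $(T,V,A,F)$. By Markov's inequality and a union bound, with high probability $\log\Xi=O((g+a)\beta+b\log n)$ for all choices at once. Now take $F=W\setminus(A\cap Z)$. $\square$

We fix such a set $Z$.

## 6 Signed densities remove the wide terms

For each wide $\tau$, fix $Z_\tau\subseteq Z\cap Q_\tau$ of size $r$. For $S\subseteq Z$ and $i\in Z$, define
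$$
\Phi(S)=\sum_{\tau\text{ wide}}e^{-\eta|Z_\tau\setminus S|},\qquad\Phi_i(S)=\sum_{\tau\text{ wide}:\ i\in Z_\tau}e^{-\eta|Z_\tau\setminus S|}.
$$
Both are nondecreasing in $S$, and adding one element multiplies them by at most $e^\eta$. Also $\Phi(\emptyset)\le2e^{\beta-\eta r}\le1/2$.

**Definition 6.1.** A nonempty $S\subseteq Z$ is a *core* if $\Phi_i(S)\ge1$ for all $i\in S$. A subset of $Z$ is *free* if it contains no core.

Each $Z_\tau$ is a core. If $\Phi_i(S)<1$, then $i$ belongs to no core contained in $S$. In that case, for $i\in S$, adding or removing $i$ does not affect whether a subset of $S$ is free.

A nonempty free set $S$ has an element $i$ with $\Phi_i(S)<1$. Removing it lowers $\Phi$ by $(1-e^{-\eta})\Phi_i(S)\le\eta$. By induction,
$$\Phi(S)\le1+\eta|S|\qquad\text{for every free }S.\tag{5}$$

For a partial assignment $\rho$, let $S(\rho)$ be the set of variables of $Z$ to which it assigns $+1$.

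**Definition 6.2.** An assignment $\rho$ to a hull $T$ is *safe* if:

- $\pi(\rho)>0$;
- $S(\rho)$ is free and $|S(\rho)|\le r\log n$;
- $\Phi_i(S(\rho))\le1/2$ for every $i\in Z\setminus T$.

The empty assignment is safe. For a safe $\rho$ on $T$, define $\nu_\rho=\sum_{U\subseteq Z\setminus T}\hat\nu_\rho(U)x^U$ and the functional $\Lambda_\rho$ by
$$
\hat\nu_\rho(U)=\sum_{Y\subseteq U}(-1)^{|U\setminus Y|}\,[S(\rho)\cup Y\text{ is free}],\qquad\Lambda_\rho[f]=\tilde{\mathbb E}_\rho[f\nu_\rho].\tag{6}
$$
Note that $\hat\nu_\rho(\emptyset)=1$ and $|\hat\nu_\rho(U)|\le2^{|U|}$.

**Lemma 6.3.** *Let $\rho$ be a safe assignment to $T$, and put $h=\beta\log n$.*

*(a) If $\tau$ is any term with $S(\tau)$ not free, then $\Lambda_\rho[1_\tau f]=0$ for every function $f$.*

*(b) $\hat\nu_\rho(U)=0$ for $0<|U|\le1/(2\eta)$.*

*(c) If $\hat\nu_\rho(U)\ne0$, then at most $|U|/h$ pieces suffice to cover all but $2h(1+\eta r\log n+\eta|U|)$ elements of $U$.*

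*Proof.* Write $S=S(\rho)$.

(a) For $Y\subseteq Z\setminus T$, the mean of $\nu_\rho$ on the subcube where $Y$ is all $+1$ equals $\sum_{U\subseteq Y}\hat\nu_\rho(U)$. By Möbius inversion this is $[S\cup Y\text{ is free}]$.

We may assume that $\tau$ agrees with $\rho$ on their common domain, since otherwise $1_\tau|_\rho=0$. Put $Y_0=S(\tau)\setminus T$. Then $S\cup Y_0$ contains $S(\tau)$, so the mean vanishes for every $Y\supseteq Y_0$. By inclusion–exclusion, $\nu_\rho$ vanishes at every point where $Y_0$ is all $+1$. Hence $(1_\tau\nu_\rho)|_\rho=0$.

(b) Any $i\in U$ has $\Phi_i(S\cup U)\le e^{1/2}/2<1$. So the summands for $Y$ and $Y\triangle\{i\}$ in (6) cancel.

(c) As long as some $Z_\tau$ contains at least $h$ uncovered elements of $U$, select the piece $Q_\tau$. This selects at most $|U|/h$ pieces. The uncovered set $R$ satisfies $|Z_\tau\cap R|<h$ for all wide $\tau$.

Suppose that $|R|$ exceeds the stated bound. Group the summands of (6) according to $S_1=S\cup(Y\setminus R)$. If $S_1$ is not free, every summand in its group is zero. If it is free, then (5) gives
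$$\sum_{i\in R}\Phi_i(S_1\cup R)\le he^{\eta h}\,\Phi(S_1)\le2h(1+\eta|S|+\eta|U|)<|R|.$$
So some $i\in R$ has $\Phi_i(S_1\cup R)<1$, and pairing $Y$ with $Y\triangle\{i\}$ cancels the group. Thus $\hat\nu_\rho(U)=0$, a contradiction. $\square$

The density $\nu_\rho$ may have very high degree. The next lemma shows that the functions in the refutation interact only with its low-degree part.

**Lemma 6.4.** *Let $\rho$ be a safe assignment to $T$, and let $V$ be a piece. Let $f$ be the product of a function of $V$ and a polynomial of degree at most $b\le gw$. If $\hat\nu_\rho(U)\,\tilde{\mathbb E}_\rho[fx^U]\ne0$, then*
$$|U|=O\big(\eta|V\setminus T|+\beta^2\log^3n+b\log n\big).$$

*Proof.* Some monomial $x^Y$ of $f|_\rho$ has $U\triangle Y$ correlated in $\mathcal S-T$. Here $Y\subseteq(V\setminus T)\cup F$ for a set $F$ of size at most $b$. In particular, $|U|\le L+|Y|\le2L$.

Let $B=B(T,V)$ and $W=(U\triangle Y)\setminus B$. Then $W$ is correlated in $(\mathcal S-T)-B$, and
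$$W\subseteq U\cup F,\qquad U\subseteq W\cup(Z\cap B)\cup F.$$

Let $A$ be the closure of the union of the pieces from Lemma 6.3(c), and let $R$ be the part of $U$ that they leave uncovered. Then $A$ is an $a$-hull with $a\le\max(1,|U|/h)\le3w\log^2n$. Moreover $W\setminus(A\cap Z)\subseteq R\cup F$. By Lemma 5.1(b,c),
$$|U|=O\big(\eta|V\setminus T|+g\beta+|U|\beta/h+(|R|+b)\log n\big).$$
We have $\beta/h=o(1)$. Since $\eta r=O(\beta)$ and $\eta h\log n=o(1)$, we also have $|R|\log n\le O(\beta^2\log^3n)+o(|U|)$. Moving the $o(|U|)$ terms to the left proves the lemma. $\square$

## 7 The largest multiplier dominates

Let $M$ be the maximum of $\tilde{\mathbb E}_\rho[\sigma_\tau]$ over all narrow $\tau\in\mathcal T$ and all safe $\rho$ extending $\tau$. The empty term and the empty assignment show that $M\ge1$.

A narrow term need not have a safe extension, and its multiplier may be enormous. We first show that $M$ controls the multiplier on the part of the term that Lemma 6.3(a) does not remove.

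**Lemma 7.1.** *Let $\tau$ be narrow. Let $\alpha$ be an assignment to $T_0=\mathrm{Cl}(\mathrm{var}(\tau))$ extending $\tau$, with $\pi(\alpha)>0$ and $S(\alpha)$ free. There is a set $N\subseteq Z\setminus T_0$ of size $O(gr)$ such that*
$$\tilde{\mathbb E}_\alpha[1_y\sigma_\tau]\le n^{O(g\beta)}M$$
*for every assignment $y$ to $N$ with $S(\alpha)\cup S(y)$ free.*

*Proof.* Put $S_0=S(\alpha)$. Lemma 5.1(b) gives $|S_0|=O(r)$, so $\Phi(S_0)=O(\beta)$ by (5).

We claim that at most $g-1$ pieces cover all $i$ with $\Phi_i(S_0)\ge1/4$. If there is any such $i$, draw $g-1$ wide terms independently, with probabilities proportional to their contributions to $\Phi(S_0)$. Their pieces miss a given such $i$ with probability at most $\exp(-(g-1)/(4\Phi(S_0)))<1/n$. This proves the claim.

Let $T_1$ be the closure of the union of these pieces and $T_0$. It is a hull. Put $N=(Z\cap T_1)\setminus T_0$, so that $|N|=O(gr)$ by Lemma 5.1(b). For $Y\subseteq N$, let $y$ be the assignment to $N$ with $S(y)=Y$, and define
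$$\Psi(Y)=\tilde{\mathbb E}_\alpha[1_y\sigma_\tau]=2^{-|N|}\sum_{U\subseteq N}y^U\,\tilde{\mathbb E}_\alpha[x^U\sigma_\tau].$$
If the summand for $U$ is nonzero, then $U\triangle F$ is correlated in $\mathcal S-T_0$ for some $F$ with $|F|\le2d$. Apply Lemma 5.1(c) with $T=T_0$, $V=\emptyset$ and $A=T_1$. It gives $|U|\le u$ for some $u=O(g\beta)$. So $\Psi$ is a polynomial of degree at most $u$ in the indicator vector of $Y$.

Suppose first that $S_0\cup Y$ is free and $|Y|\le u$. Let $\rho$ be an assignment to $T_1$ that extends $\alpha$ and $y$ and has $\pi(\rho)>0$. Then $S(\rho)=S_0\cup Y$ has size $O(r)$. Every $i\in Z\setminus T_1$ has $\Phi_i(S(\rho))\le e^{\eta u}/4\le1/2$, since $\eta u=o(1)$. So $\rho$ is safe. Summing over these $\rho$ with Lemma 2.7 gives
$$0\le\Psi(Y)=\sum_\rho\frac{\pi(\rho)}{\pi(\alpha)}\,\tilde{\mathbb E}_\rho[\sigma_\tau]\le M.$$

Now let $Y$ be any subset of $N$ with $S_0\cup Y$ free. Since $\Psi$ has degree at most $u$,
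$$\Psi(Y)=\sum_{Y'\subseteq Y,\ |Y'|\le u}\ \sum_{Y''\subseteq Y'}(-1)^{|Y'\setminus Y''|}\,\Psi(Y'').$$
Subsets of free sets are free, so the first case applies to every $Y''$ here. Hence $\Psi(Y)\le n^{O(u)}M$. $\square$

Put $\theta=1/(\eta^2\log n)$. Given a safe assignment $\rho$ to $T$, call a narrow term $\tau$ *near* if $|\mathrm{var}(\tau)\setminus T|\le\theta$, and *far* otherwise.

**Lemma 7.2.** *If $\rho$ is safe and $\tau$ is far, then $|\Lambda_\rho[1_\tau\sigma_\tau]|\le e^{-\Omega(\theta)}M$.*

*Proof.* Write $1_\tau=\sum_\alpha1_\alpha$, summing over the extensions of $\tau$ to the piece $T_0=\mathrm{Cl}(\mathrm{var}(\tau))$.

If $S(\alpha)$ is not free, then $\alpha$ contributes zero by Lemma 6.3(a). It also contributes zero if $\pi(\alpha)=0$. Indeed, by Lemma 6.4 only small $U$ contribute to $\Lambda_\rho[1_\alpha\sigma_\tau]$. For these $U$, Lemma 2.7(b) gives
$$\pi(\rho)\,\tilde{\mathbb E}_\rho[1_\alpha\sigma_\tau x^U]=\pi(\alpha)\,\tilde{\mathbb E}_\alpha[1_\rho\sigma_\tau x^U]=0.$$

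For each remaining $\alpha$, take $N$ from Lemma 7.1 and write $1_\alpha=\sum_y1_\alpha1_y$. By Lemma 6.3(a), we may discard every $y$ for which $S(\alpha)\cup S(y)$ is not free.

For any other $y$, put $f=1_\alpha1_y\sigma_\tau$. Apply Lemma 6.4 with $V=T_0$ and $b=O(gr)$. Only sets $U$ of size $O(gr\log n)$ contribute to $\Lambda_\rho[f]$, and these sets are small. Since $1\pm x^U=(1\pm x^U)^2/2$, Lemma 2.7(d) gives $|\tilde{\mathbb E}_\rho[fx^U]|\le\tilde{\mathbb E}_\rho[f]$ for each of them. Therefore
$$|\Lambda_\rho[f]|\le n^{O(gr\log n)}\,\tilde{\mathbb E}_\rho[f].$$

We now exchange the roles of $\rho$ and $\alpha$, and apply Lemma 4.3 in $\mathcal S|_\alpha$ to the sum of squares $1_y\sigma_\tau$:
$$
\begin{aligned}
\tilde{\mathbb E}_\rho[f]&=\frac{\pi(\alpha)}{\pi(\rho)}\,\tilde{\mathbb E}_\alpha[1_\rho1_y\sigma_\tau]\\
&\le n^{O(gr)}\,\frac{\pi(\alpha)}{\pi(\rho)}\,\tilde{\mathbb E}_\alpha[1_\rho]\;\tilde{\mathbb E}_\alpha[1_y\sigma_\tau]\\
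&\le n^{O(gr)}\,\tilde{\mathbb E}_\rho[1_\alpha]\,M.
\end{aligned}
$$
The last step uses Lemmas 2.7(b) and 7.1.

Sum over the at most $2^{O(gr)}$ choices of $y$, and then over $\alpha$. Corollary 4.2 in $\mathcal S|_\rho$ gives
$$|\Lambda_\rho[1_\tau\sigma_\tau]|\le n^{O(gr\log n)}\,\tilde{\mathbb E}_\rho[1_\tau]\,M\le\exp\big(O(gr\log^2n)-\Omega(\theta)\big)M.$$
Finally, $gr\log^2n=O(\beta^2\log^4n/\eta)=O(\theta/\log n)$. $\square$

*Proof of Theorem 1.2.* Choose a narrow $\tau^*$ and a safe extension $\rho$ with $\tilde{\mathbb E}_\rho[\sigma_{\tau^*}]=M$. Apply $\Lambda_\rho$ to (4). The summands are of four kinds.

- **Wide terms.** Here $S(\tau)$ contains the core $Z_\tau$, so the whole summand contributes zero by Lemma 6.3(a).
- **Axioms in narrow terms.** Apply Lemma 6.4 to $f=1_\tau q_{\tau,j}\phi_j$, with $V=\mathrm{var}(\tau)$ and $b=2d+k$. Only small $U$ contribute. For those, $\tilde{\mathbb E}_\rho[fx^U]=0$ by Lemma 2.7(b,d).
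- **Squares in near terms.** Apply Lemma 6.4 to $1_\tau\sigma_\tau$, with $V=\mathrm{var}(\tau)$ and $b=2d$. Every contributing $U$ has size $O(\eta\theta+\beta^2\log^3n)=o(1/\eta)$, so it is empty by Lemma 6.3(b). Hence $\Lambda_\rho[1_\tau\sigma_\tau]=\tilde{\mathbb E}_\rho[1_\tau\sigma_\tau]\ge0$. The term $\tau^*$ is near and contributes $M$.
- **Squares in far terms.** Each contributes at least $-e^{-\Omega(\theta)}M$ by Lemma 7.2.

Since $\beta=o(\theta)$, we obtain $0\ge M\big(1-2e^{\beta-\Omega(\theta)}\big)>0$. This contradiction proves the theorem. $\square$

## 8 LS$_+$ size lower bounds

*Proof of Corollary 1.3.* We convert each kind of proof to the form (1).

(1) After the Boolean axioms are dropped, an SA, SA$_+$ or static LS$_+$ refutation expresses $-1$ as a nonnegative combination of products $1_\tau p$. Each $p$ is an axiom or the square of an affine function, and the size is at least the number of products.

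There are two standard encodings of the constraints [MW16]. In the degree-$k$ encoding the axioms are $\pm\phi_j$, so the refutation already has the form (1). In the linear encoding, an axiom $p$ depends only on the variables of one constraint $j$, and it is negative only where $\phi_j=1$. Therefore
$$p=\max(p,0)+\min(p,0)\,\phi_j.$$
The first summand is the square of a function of at most $k$ variables, and $\min(p,0)$ has degree at most $k$. The axioms bounding individual variables are also squares on the cube. In either encoding we obtain a static LS$_+(k)$ refutation of no larger size.

(2) The rules of LS$_+$ multiply a line by a literal or take a nonnegative combination of lines. Unfolding a tree-like refutation gives one product $1_\tau p$ for each leaf, and part (1) applies.

(3) Each leaf $\tau$ has an identity $\sigma_\tau+\sum_jq_{\tau,j}\phi_j=-1$ that holds on its subcube. Multiply it by $1_\tau$ and sum over the leaves. The leaves partition the cube, so the result has the form (1). $\square$

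## A Proofs from Section 2.3

*Proof of Fact 2.3.* The variables of $X$ fill $\sum_{j\in R}k_j-s$ slots. So at least $2|X|-\sum_{j\in R}k_j+s$ of them occur exactly once in $H$. At most $\sum_{j\in R}(k_j-t_j)$ of these occupy an unchosen slot, and the rest belong to $\partial H$. $\square$

*Proof of Lemma 2.5.* **Sparsity.** Fix $\zeta_0\le\varepsilon/(24k)$ with $1/\zeta_0$ an integer. We first show that, with high probability,
$$c(V)\le(2-\zeta_0)|V|\qquad\text{whenever }|V|\le\ell.\tag{7}$$
A set of size $v$ violating (7) contains at least $a=\lfloor(2-\zeta_0)v/(2k-t)\rfloor+1$ constraints, and $v\le a(k-t/2+k\zeta_0)$. The probability that such a set exists is at most
$$\binom nv\binom ma\Big(\frac vn\Big)^{ka}\le\Big(O(1)\cdot\frac mv\Big(\frac vn\Big)^{t/2-k\zeta_0}\Big)^a\le\big(O(n^{-\varepsilon/24})\big)^a,$$
because $v^{t/2-1}\le\ell^{t/2-1}=n^{11\varepsilon/12}$. Each $a\ge1$ arises from $O(1)$ values of $v$, so the total is $o(1)$.

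**Choosing the assignment.** Assume (7), and put $\kappa(V)=2|V|-c(V)$. This function is submodular and integer-valued. Call $V$ *tight* if $|V|\le\ell$ and $\kappa(V)=1$. Tight sets have size at most $1/\zeta_0$. By submodularity and (7), two intersecting tight sets have a tight union. Hence the maximal tight sets are disjoint. Let $X_0$ be their union.

A constraint inside $X_0$ is inside a single maximal tight set. Otherwise the union of the at most $k$ such sets that it meets would have $\kappa\le k-(2k-t)\le0$.

By Fact 2.3 and (7), every nonempty configuration inside a tight set $V$ has $\partial H\ne\emptyset$. So by (2), the product $\prod_{j\subseteq V}\mu_j$ has mean $1$. On each maximal tight set, choose an assignment that makes this product positive. Together these satisfy every constraint inside $X_0$.

**Goodness.** Put $\zeta=\zeta_0/(3k)$. Let $V$ be disjoint from $X_0$, with $1\le|V|\le\zeta\ell$. Let $J$ be a set of at most $2|V|$ constraints that are inside $V\cup X_0$ but not inside $X_0$. Let $s_j$ count the slots of $j$ in $X_0$.

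Form $V'$ by adding to $V$ all maximal tight sets that $J$ meets. There are at most $\sum_{j\in J}s_j$ of them, and $|V'|\le\ell$. The set $V'$ is not tight, since it is not contained in $X_0$. Therefore
$$\max(2,\zeta|V|)\le\kappa(V')\le2|V|-\sum_{j\in J}(c_j-s_j).\tag{8}$$

Take $J=\{j\}$, with $V$ the set of variables of $j$ outside $X_0$. Then (8) gives $s_j\le t-2$, so the restriction is defined. Its weights $c_j-s_j$ are at least $1$, so (8) excludes $|J|=2|V|$. We may therefore take $J$ to be all the eligible constraints, and (8) says that the restriction is $\zeta$-good. $\square$

## B Proofs from Section 2.4

*Proof of Lemma 2.6.* The function $\delta$ is submodular, and $\zeta|V|/2\le\delta(V)\le2|V|$ for $|V|\le\zeta\ell$.

(a) Among the supersets of $A$ of size at most $\zeta\ell$, let $C$ be an inclusion-minimal minimizer of $\delta$. Then $|C|\le4|A|/\zeta\le\zeta\ell/2$, and $C$ is closed. If $T'\supseteq A$ is closed, then
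$$\delta(C\cap T')\le\delta(C)+\delta(T')-\delta(C\cup T')\le\delta(C).$$
Minimality gives $C\subseteq T'$.

For the other parts, let $V$ be disjoint from $T$ with $|V|\le\zeta\ell/2$. Since $T$ is closed,
$$\sum_{j\subseteq T\cup V,\ j\not\subseteq T}c_j\le(2-\zeta/2)|V|.\tag{9}$$

(b) Apply (9) to the variables of one constraint $j\not\subseteq T$ that lie outside $T$. This gives $c_j<2(k_j-s_j)$, so $2s_j<t_j$ and the restriction is defined.

Restriction only lowers weights. So by (9), it remains to bound the restricted weight inside a nonempty $V$ by $2|V|-2$. The left side of (9) is at most $2|V|-1$. If one of its constraints meets $T$, restriction lowers it by at least $1$. Otherwise it equals $c(V)\le2|V|-2$.

(c) Apply Fact 2.3 to the constraints of $H$ not inside $T$, with $X=V(H)\setminus T$, and use (9). $\square$

*Proof of Lemma 2.7.* Let $V$ be any small set containing $\mathrm{Cl}(U)$. By Lemma 2.6(c), every configuration in the definition of $\tilde{\mathbb E}[x^U]$ lies inside $V$. Since $|V|\le L$, equation (2) gives
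$$\tilde{\mathbb E}[x^U]=\mathbb E_x\Big[x^U\prod_{j\subseteq V}\mu_j(x)\Big],\tag{10}$$
where $x$ is uniform.

(a) Take $V=T$ in (10). Taking $U=V=\emptyset$ shows that $\tilde{\mathbb E}[1]=1$.

(b) By linearity, let $f=x^U$. Let $V$ be the union of $\mathrm{Cl}(T\cup U)$ and the closure of $U\setminus T$ in $\mathcal S-T$. Apply (10) in $\mathcal S$ with the set $V$, and in $\mathcal S|_\rho$ with the set $V\setminus T$. Both sides of (b) then equal $\mathbb E_x[1_\rho x^U\prod_{j\subseteq V}\mu_j]$.

(c) Expand the Fourier coefficients of the restricted densities in terms of the original ones. This gives the stated sum, except that the size condition reads $|V(H)\setminus T|\le L$. For each such $H$, Lemma 2.6(c) gives
$$|U\setminus T|\ge\tfrac\zeta2|V(H)\setminus T|+|V(H)\cap T|.\tag{11}$$
So the two size conditions are equivalent.

(d) The first claim follows from (a), one monomial of $f$ at a time. For the second we use local orthogonalization, as in [BCK15, KMOW17].

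Suppose that $U\not\subseteq T$. Then every $H$ in (c) has $V(H)\not\subseteq T$. So (11) gives
$$|U\triangle\partial H|\le|U\cap T|+|V(H)\cap T|<|U|.$$
Thus $\rho\mapsto\tilde{\mathbb E}_\rho[x^U]$ is a polynomial of degree less than $|U|$.

We prove $\tilde{\mathbb E}[f^2]\ge0$ by induction on $b=\deg f$. The case $b=0$ is clear. For $|U|=b$, let $f_U$ be $x^U$ minus an orthogonal projection of $x^U$ onto the polynomials in $\mathrm{Cl}(U)$ of degree below $b$. The projection is taken under the distribution $\pi$ on $\mathrm{Cl}(U)$.

By (b) and the preceding observation, $\tilde{\mathbb E}[f_Ux^{U'}]=0$ if $|U'|<b$, and also if $|U'|=b$ and $U'\not\subseteq\mathrm{Cl}(U)$. If $\mathrm{Cl}(U)\ne\mathrm{Cl}(U')$, then one of $U,U'$ is not contained in the closure of the other. So in that case $\tilde{\mathbb E}[f_Uf_{U'}]=0$.

Write $f=p_0+\sum_Cp_C$, where $\deg p_0<b$ and $p_C$ is a combination of the $f_U$ with $\mathrm{Cl}(U)=C$. These summands are mutually orthogonal, so
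$$\tilde{\mathbb E}[f^2]=\tilde{\mathbb E}[p_0^2]+\sum_C\tilde{\mathbb E}[p_C^2].$$
The first summand is nonnegative by induction, and the others are nonnegative by (a). $\square$
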